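# Slow Unlearning Makes the Affine Scaling Algorithm Exponential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Affine scaling is one of the oldest and simplest interior point methods for linear programming. Its continuous trajectories can pass by every vertex of a Klee–Minty cube, so it has long been suspected not to be polynomial. The algorithm, however, takes finite steps, which do not follow these trajectories. In this paper, we prove the suspicion for every fixed step size. Like softmax policy gradient, affine scaling needs at least as much time to leave a facet as it spent approaching it, and finite steps add a positive surplus to this time. We compound the surplus along chains of facets. This yields nondegenerate linear programs in dimension $d$, with data and starting point of bit size polynomial in $d$, on which $2^{\Omega(d)}$ iterations do not reduce the optimality gap below a third of its initial value. The bound covers short steps, long steps, and any adaptive choice between them.

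## 1 INTRODUCTION

Affine scaling was proposed by Dikin (1967) and rediscovered as a simplification of Karmarkar's algorithm (Karmarkar, 1984; Barnes, 1986; Vanderbei et al., 1986). It rescales all slacks to one and takes a steepest descent step. Its convergence theory is well developed (Tsuchiya, 1996), but whether it runs in polynomial time is a long-standing question. Megiddo and Shub (1989) showed that its continuous trajectories can visit exponentially many vertices, and a negative answer has been expected ever since. As far as we know, no superpolynomial bound has been proved for a convergent constant step size and a starting point of polynomial bit size.

We borrow an idea from Reinforcement Learning. Laroche and Tachet des Combes (2022) observed that policy gradient updates are symmetric in the value target, so that unlearning a decision takes at least as long as learning it did. In their *domino setting*, this delay compounds along a chain of decisions. The link with linear programming is direct. With two actions, the softmax policy gradient flow is $\dot p=2p^2(1-p)^2(q_1-q_2)$. Up to a bounded factor, this is the affine scaling flow on the segment $[0,1]$.

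A single chain of dominoes does not suffice. It produces exponentially long waiting times, but affine scaling lengthens its steps geometrically while it waits, so these cost only polynomially many iterations. We therefore reuse the dominoes. We replace each facet of a Klee–Minty cube by a chain of facets and drive the iterate back and forth along it. At each domino, the finite steps push the iterate a little closer to the boundary. Large improvements then stay out of reach until all smaller ones have been made.

Our contributions are the following:

- We prove an exponential lower bound for affine scaling, with one family of instances for all fixed step sizes.
- We describe the iterates near the boundary by unlearning times, in a form valid for short and long steps.
- We show that the discretization error can enforce the least-index pivot rule for exponentially many pivots.

All proofs are in Appendix A.

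## 2 FAMILIES OF AFFINE SCALING UPDATES

The objective is to minimize $c\cdot z$ over $Q=\{z\in\mathbb R^d: x\doteq Az-b\ge0\}$, where $A$ has $N$ rows and rank $d$. The *gap* of $z$ is $c\cdot z$ minus the optimal value. At an interior point, let $X=\operatorname{diag}(x)$ and define the dual estimate

$$s\doteq\operatorname{argmin}\{\|Xs'\|:A^\top s'=c\},$$

where $\|\cdot\|$ is the Euclidean norm. An update with step $h>0$ is

$$z^+=z-h(A^\top X^{-2}A)^{-1}c,\qquad x^+=x-hX^2s,\qquad c\cdot z^+=c\cdot z-h\|Xs\|^2. \tag{1}$$

### 2.1 Classic updates: $U_2$, $U_\infty$, $U_{\rm long}$

The classic variants differ in how they normalize $h$ (Table 1). $U_2$ moves to the boundary of an inscribed ellipsoid (Dikin, 1967; Barnes, 1986). $U_{\rm long}$ moves a fraction $\rho$ of the way to the boundary of $Q$ (Vanderbei et al., 1986).

| Id | Name | Step $h$ | Range | Worst-case iterations |
|---|---|---|---|---|
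| $U_2$ | Ellipsoid step | $\rho/\Vert Xs\Vert$ | $0<\rho\le1$ | $2^{\Omega(d)}$ \* |
| $U_\infty$ | Box step | $\rho/\Vert Xs\Vert_\infty$ | $0<\rho<1$ | $2^{\Omega(d)}$ \* |
| $U_{\rm long}$ | Long step | $\rho/\max_i x_is_i$ | $0<\rho<1$ | $2^{\Omega(d)}$ \* |

*Table 1: Summary of the analysis. Starred entries are proved here, for inputs of bit size polynomial in $d$.*

### 2.2 Admissible updates

We call a run *$\lambda$-admissible* if every step satisfies

$$h\ge\lambda/\|Xs\|\qquad\text{and}\qquad hx_is_i\le1-\lambda\quad\text{for all }i. \tag{2}$$

Within these limits, $h$ may depend arbitrarily on the instance and on the past. For $\rho<1$, the three classic updates are admissible with $\lambda=\min\{\rho,1-\rho\}$.

### 2.3 Related results

$U_{\rm long}$ converges without any nondegeneracy assumption when $\rho\le2/3$ (Tsuchiya and Muramatsu, 1995). It can fail on degenerate programs when $\rho$ is close to 1 (Mascarenhas, 1997; Terlaky and Tsuchiya, 1999). Primal-dual affine scaling, a different algorithm, is polynomial with small steps from a centered start (Monteiro et al., 1990). The exponential bound of Allamigeon et al. (2018) for path-following methods uses data of exponential bit size.

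Several of our ingredients have precedents. In continuous time, reciprocal slacks are known to linearize the flow (Bayer and Lagarias, 1989; Adler and Monteiro, 1991). Muramatsu (1998) showed that affine scaling can jam against a curved boundary, and our domino chains are a polyhedral counterpart of this effect. The underlying cube is that of Klee and Minty (1972). Hiding a large improvement behind repeated small pivots is familiar from lower bounds for the simplex method (Friedmann, 2011). Compounding delays also drive lower bounds for softmax policy gradient (Li et al., 2023) and for learning in potential games (Anagnostides et al., 2026).

## 3 THEORETICAL ANALYSIS

We state the lower bound in Section 3.1. Section 3.2 quantifies unlearning, Section 3.3 builds the linear program, and Sections 3.4 and 3.5 follow the algorithm on it. Throughout, $n$ is sufficiently large and $\lambda=1/n$.

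### 3.1 Iteration complexity

**Theorem 1 (Exponential lower bound).** *One can construct, in time polynomial in $n$, a rational linear program with $d=2n+2$ variables and $\mathcal O(n^{32})$ constraints, together with a rational interior starting point, such that:*

*(i) every vertex is simple and has nonzero reduced costs;*

*(ii) in every $1/n$-admissible run, the gap after $2^{n-3}$ iterations is at least one third of the initial gap.*

**Corollary 2 (Classic updates).** *No update in Table 1 is polynomial, for any fixed $\rho$ in its range. This remains true for programs in standard form started at the all-ones vector.*

### 3.2 Unlearning a facet

Call $w_i\doteq1/x_i$ the *depth* of facet $i$. Define the *time* $t$ as an initial value $t_0$ plus the sum of the past steps $h$. Time is distinct from the number of iterations.

**Proposition 1 (Unlearning identity).** *At every admissible step,*

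$$w_i^+-w_i=\frac{hs_i}{1-hx_is_i}=hs_i+\frac{(hs_i)^2}{w_i-hs_i}. \tag{3}$$

*The change has the sign of $s_i$ and magnitude at most $nh|s_i|$. The last term, which we call the* surplus*, is nonnegative.*

The term $hs_i$ is symmetric: depth acquired under $s_i=1$ during a time $D$ takes a time $D$ to remove under $s_i=-1$. The surplus lengthens this delay whatever the sign of $s_i$.

### 3.3 Domino tracks

We use the parameters

$$m=n^{16},\quad K=n^{31},\quad J=nK+1,\quad \Gamma=2^{n^2},\quad R=\Gamma^5,$$

$$\theta=R^{-2m},\quad\kappa=\theta^3,\quad Z=\theta^{-4m}\Gamma^{2J},\quad\eta_k=Z^{-4k}.$$

Let $\ell_i(\xi)=i\xi-i(i-1)/2$. For $1\le i\le m$, set

$$\alpha_i=-\alpha_{2m+1-i}=-1+i\theta,\qquad\beta_i=\beta_{2m+1-i}=(-R)^{i-1}.$$

Let $g_1,\dots,g_{2m}$ be the affine functions with slopes $\alpha_i$ such that $g_1(0)=0$ and $g_i=g_{i+1}$ at $i/(2m)$. The variables are $y_0,\dots,y_n,\xi_1,\dots,\xi_n,v$. The program **minimizes $v-y_n$** subject to

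$$y_k-y_{k-1}\ge\eta_k\ell_i(\xi_k),\qquad4^k-y_k-y_{k-1}\ge\eta_k\ell_i(\xi_k),\qquad0\le\xi_k\le K \tag{4}$$

for $1\le k\le n$ and $1\le i\le K$, and

$$v\ge g_i(y_0)+\kappa\beta_i\sum_{k=1}^n\xi_k\quad(1\le i\le2m),\qquad0\le y_0\le1. \tag{5}$$

The constraints (4) with a given $k$ form *level* $k$, and (5) forms the *clock*. Bounds on a single variable are *walls*, and the other facets are *dominoes*. Each level has a lower and an upper *side*, with $K$ dominoes each. We call $\xi_k$ its *roller*. The walls have indices $0$ and $K+1$ in a level, and $0$ and $2m+1$ in the clock. A roller or the clock is at *position* $p$ when its facets $p$ and $p+1$ are tight.

At a vertex with tight set $B$, the *rates* are the reduced costs, that is, the solution $r$ of $A^\top r=c$ supported on $B$. Put $\sigma_{n+1}=-1$. Put $\sigma_k=\sigma_{k+1}$ if level $k$ is on its lower side, and $\sigma_k=-\sigma_{k+1}$ otherwise. Level $k$ is *improving* if $\sigma_k=-1$. Changing the side of level $j$ changes the signs of $\sigma_1,\dots,\sigma_j$.

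**Proposition 2 (Vertices and rates).** *The vertices are simple. They correspond to the choices of a side and a position for each level, and a position for the clock. Number the clock facets in reverse order when $\sigma_1=+1$. Then:*

*(i) At clock position $0$ the wall has rate $-(2-\theta)$, and at position $2m$ it has rate $\theta$. In both cases the domino has rate $1$. At an inner position $p$, we have $r_p<0<r_{p+1}$. All these magnitudes lie in $[\theta,2/\theta]$, and in $[1/\theta,2/\theta]$ if $1\le p<m$.*

*(ii) The* drive *$F\doteq\kappa\sum_i\beta_ir_i$, summed over the clock dominoes, satisfies $\kappa\le|F|\le1$. It equals $\kappa$ at positions $0$ and $2m$. For $1\le p<m$, it has sign $(-1)^p$ and $\kappa R^p/\theta\le|F|\le4\kappa R^p/\theta$.*

*(iii) The rates of the dominoes of level $k$ sum to $\sigma_k$. Call* front *the direction of increasing $\xi_k$ if $F<0$, and of decreasing $\xi_k$ if $F>0$. At an inner position, the front domino has positive rate and the rear domino negative rate, with magnitudes within a factor $2$ of $|F|/\eta_k$. A tight wall has positive rate at the front and negative rate at the rear, with magnitude within a factor $2$ of $|F|$.*

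### 3.4 Sojourns near vertices

From now on we consider the first $2^{n-3}$ steps of an admissible run whose initial gap is at most $4^n$.

**Proposition 3 (Sojourns).** *There is a number $E=2^{\mathrm{poly}(n)}$, independent of the run and its starting point, with the following property. The steps split into blocks of consecutive steps, called* sojourns *and each attached to a vertex, and remaining* transit *steps, such that:*

*(i) The vertices of the sojourns are pairwise distinct and have nonincreasing values. Each change of vertex releases a facet that had negative rate and acquires a facet that has positive rate.*

*(ii) All transit steps together take time at most $E$ and move the depth vector by total $\ell_1$ length at most $E$.*

*(iii) Before and after each step of a sojourn at $B$, the facets outside $B$ have total depth at most $E$. At each such step, $\|s-r\|_1\le\frac12\min\{1,\min_{i\in B}|r_i|\}$.*

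*(iv) All depths are at least $1/E$, and $1/E\le|r_i|\le E$ for $i\in B$.*

We can now fix the starting point. Let $t_0=2^NE^6Z$ and $y_n=4^n/2$. The other $d-1$ coordinates are determined by giving

- depth $\kappa t_0$ to each wall $\xi_k\ge0$;
- depth $\theta t_0$ to the wall $y_0\ge0$, and depth $t_0$ to the clock domino next to it;
- depth $t_0$ to the first upper domino of level $n-1$, and to the first lower domino of each level $k<n-1$.

During a sojourn, the *timer* of a tight facet is $w_i/|r_i|$.

**Proposition 4 (Unlearning time).** *Let a sojourn have duration $D$.*

*(i) If a facet with negative rate starts it with timer $\tau$, then $D\le\Gamma(\tau+E^2)$. If that facet is released at the next change of vertex, then $D\ge\tau/2-E^2$.*

*(ii) The sojourn contains a step with $h\ge D/n^3$.*

Item (ii) forces a surplus, which is at least quadratic in $h$ for a facet of positive rate.

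### 3.5 Domino setting

A *round* is a maximal sequence of consecutive sojourns with the same sides. Let $P_k$ be the total depth of the dominoes on the current side of level $k$.

In each round the clock crosses its track once. Its first $m$ positions shake all the rollers with alternating and growing drives. Every crossing by roller $k$ multiplies $P_k$ by a large factor, until $P_k$ is so large that the roller stalls. This threshold scales with $1/\eta_k$, so higher levels end up deeper, and the lowest improving level is unlearnt first.

To make this precise, let $T$ be $t_0$ or the end of a sojourn. We say that the run is *primed for level $j$* at time $T$ if there are $d-1$ facets with the following depths:

- each wall $\xi_k\ge0$ has depth in $[\kappa T/8,\,8n\kappa T]$;
- one clock wall has depth in $[\theta T/4,\,8n\theta T]$, and the domino next to it has depth in $[T/4,\,8nT]$;
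- for each $k\ne j$, the first domino of one side of level $k$ has depth at least $T/4$.

We also require that the next sojourn, if there is one, be at the vertex on these facets with $\sigma_j=+1$, and that the clock wall have negative rate there.

**Theorem 3 (Domino setting).** *Suppose that the run is primed for level $j$ at time $T$, and let $j'$ be the lowest improving level of the round that follows.*

*(i) Every improving level $k>j'$ has $P_k\ge T/5$ throughout the round.*

*(ii) If another round follows, this round ends at a time $T'\ge Z^3T/3$, at which the run is primed for level $j'$.*

The signs $\sigma_k$ therefore behave as a binary counter.

**Disclaimer:** Our starting point has polynomial bit size, but it is close to the boundary. We make no claim about runs started at the analytic center. We have not optimized the exponents, and the instances are far too large for experiments.

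## 4 CONCLUSION

In this paper, we showed that affine scaling needs exponentially many iterations in the worst case, for every fixed step size and for every adaptive rule satisfying (2). The proof carries the unlearning argument for policy gradients over to the facets of a polyhedron, and compounds the surplus of finite steps along domino tracks.

Two questions remain. We would like to know whether the same behaviour can be triggered from the analytic center, and whether a linear number of constraints suffices.

## A THEORY

### A.1 Identity and geometry proofs (Sections 3.2 and 3.3)

**Proof of Proposition 1.** By (1), $w_i^+=w_i/(1-hx_is_i)$, which rearranges to (3). By (2), the denominator is at least $1/n$. ∎

**Proof of Proposition 2.** On $[0,K]$, the function $f=\max_i\ell_i$ takes values in $[0,K^2]$, and $\ell_i$ attains the maximum exactly on $[i-1,i]$. By induction $0\le y_k\le4^k$, and (4) leaves $y_k$ an interval of positive length. So the two sides of a level are never tight together.

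For fixed $\xi$, clock dominoes $p$ and $p+1$ meet at a value of $y_0$ within $2\kappa R^{m-1}nK/\theta\le\theta^{3/2}$ of $p/(2m)$. These breakpoints are therefore ordered and lie in $(0,1)$.

Hence each level, and the clock, has at most two tight facets at any point, and two tight facets are consecutive. A vertex needs $2n+2$ tight facets, so it has exactly two in each block. Conversely, each such choice determines $\xi$, then $(y_0,v)$, then $y_1,\dots,y_n$.

In $A^\top r=c$, the equations for $y_n,\dots,y_1$ show successively that the domino rates of level $k$ sum to $\sigma_k$.

*Proof of (i):* The equations for $v$ and $y_0$ are

$$\sum_{i=1}^{2m}r_i=1,\qquad r_0-r_{2m+1}-\sum_{i=1}^{2m}\alpha_ir_i=\sigma_1.$$

Reversing the indices exchanges the two values of $\sigma_1$ and preserves $\beta$, so take $\sigma_1=-1$. The end positions follow directly. At an inner position,

$$r_p=-\frac{1-\alpha_{p+1}}{\alpha_{p+1}-\alpha_p},\qquad r_{p+1}=1+|r_p|.$$

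Thus $|r_p|$ equals $2/\theta-p-1$ for $p<m$, $\;m\theta/(2-2m\theta)$ for $p=m$, and $2m-p$ for $p>m$.

*Proof of (ii):* At the ends $F=\kappa\beta_1$, and at $p=m$ we have $F=\kappa\beta_m$. Elsewhere $\beta_pr_p$ and $\beta_{p+1}r_{p+1}$ both have the sign of $\beta_{p+1}$, and $r_{p+1}\ge1$. The bounds follow from (i).

*Proof of (iii):* Indexing now the facets of level $k$, the equation for $\xi_k$ is $r_0-r_{K+1}-\eta_k\sum_{i=1}^K i\,r_i=F$. At an inner position it gives

$$r_p=F/\eta_k+(p+1)\sigma_k,\qquad r_{p+1}=-F/\eta_k-p\sigma_k.$$

At the ends it gives $r_0=F+\eta_k\sigma_k$ or $r_{K+1}=-F-K\eta_k\sigma_k$. We conclude with $K\eta_k\le\kappa/2\le|F|/2$. ∎

### A.2 Sojourn proofs (Section 3.4)

**Proof of Proposition 3.** The data have polynomial bit size and the sublevel sets are bounded. By Cramer's rule, there is $C=2^{\mathrm{poly}(n)}\ge\max\{N,8nd\}$ such that:

- nonzero slacks at vertices are at least $N/C$;
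- nonzero rates, and nonzero differences between vertex values, have magnitudes in $[1/C,C]$;
- the entries of $AA_B^{-1}$ have magnitude at most $C$ at every vertex;
- the gap and the slacks are at most $C$ along the run.

At an iterate, the facets with $x_i<1/C$ are all tight at some vertex $B$. Indeed, the sum of their slacks is minimized over $Q$ at a vertex, where it is below $N/C$ and hence zero. For $i\notin B$ we have $|s_i|\le C\|Xs\|$. Since $A^\top(s-r)=0$,

$$\|s-r\|_1\le C^5\|Xs\|. \tag{6}$$

Let $r^*\ge0$ be the rates at the optimum. Then $\|Xs\|\le\|Xr^*\|\le x\cdot r^*$, which is the gap. So $\|s\|_1\le C^7$ at every iterate.

Call an iterate *close* if $\|Xs\|\le C^{-7}$. Then (6) gives $\|s-r\|_1\le1/(2C)$, so $x_i\le2C^{-6}<1/(nC)$ for $i\in B$. Thus $B=\{i:x_i<1/C\}$ is unique. A step divides no slack by more than $n$, so consecutive close iterates have the same $B$.

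Call an iterate *quiet* if $\|Xs\|\le C^{-10}$. Its value differs from that of its vertex $z_B$ by $|\sum_{i\in B}r_ix_i|\le2dC^{-10}$. A step from an iterate that is not close lowers the value by at least $C^{-7}/n>4dC^{-10}$. So all iterates between two quiet iterates at $B$ are close, with the same $B$.

Define the sojourn at $B$ as the steps taken from the first quiet iterate at $B$ through the last one, inclusive. Transit steps start from iterates that are not quiet. By (1), their total time is at most $C^{21}$. By Proposition 1, they move the depths by at most $nC^{28}$. Items (ii)–(iv) follow with $E=C^{30}$.

The values of successive vertices $B,B'$ cannot increase, because $4dC^{-10}<1/C$. Therefore

$$\sum_{i\in B\setminus B'}r_i\,x_i(z_{B'})=c\cdot z_{B'}-c\cdot z_B\le0,$$

and some released facet had negative rate. Exchanging $B$ and $B'$ shows that some acquired facet has positive rate. ∎

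We will use two consequences repeatedly.

**(C1)** A released facet has depth at most $2E$ at the end of the earlier sojourn. An acquired facet has depth at most $2E$ at the start of the later one.

**(C2)** Per unit of time in a sojourn, a facet of rate $r>0$ gains between $r/2$ and $2nr$ in depth, and a facet of rate $r<0$ loses between $0$ and $2|r|$. Moreover, $P_k$ gains at least $1/2$ if $\sigma_k=+1$, and loses at most $2$ if $\sigma_k=-1$.

**The start is primed.** The $d-1$ prescribed facets define an edge whose midpoint has $y_n=4^n/2$. All other slacks are at least $1/(2C)$ at this midpoint, and hence at least $1/(4C)$ at the starting point. So the starting point is interior, and its gap is below $4^n$.

The prescribed depths exceed $2E$, so the first sojourn is at an endpoint of the edge. Since the value decreases, it is the endpoint with level $n$ on its upper side. There $\sigma_n=+1$ and $\sigma_k=-1$ for $k<n$. The run is thus primed for level $n$ at time $t_0$.

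The tight domino of level $n$ has rate $1$ and initial depth at most $2E$. Together with (C1), this shows that *every* sojourn starts with a facet of positive rate and depth at most $2E$.

**Proof of Proposition 4.** Consider a facet of negative rate whose timer is $\tau$ at some point of the sojourn. Its slack increases, and $x_i^+\ge x_i+hx_i^2|r_i|/2$. So a stretch of consecutive steps with total time $D'$ takes a timer $\tau_1$ to at most $2\tau_1^2/D'$. If $D'\ge4\tau$, the ratio of the timer to $2\tau$ becomes at most its square. After $l$ such stretches, the depth has been multiplied by at most $2^{1-2^l}$.

During our $2^{n-3}$ steps, all depths lie between $1/E$ and $t_0n^{2^n}$. This forces $l<2n$. Cutting the rest of the sojourn greedily, we obtain the following fact.

**(C3)** The rest of the sojourn consists of at most $2n$ stretches, each of which lasts less than $4\tau$ before its last step.

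*Proof of (i):* Let $e$ be the time elapsed in the sojourn. The facet of positive rate $r$ and initial depth at most $2E$ has depth at most $2E+2nre$. By (2), it imposes $h\le4E^2+4ne$. So each stretch in (C3) multiplies $e+4\tau+E^2$ by at most $10n$, and

$$D\le(10n)^{2n}(4\tau+E^2)\le\Gamma(\tau+E^2).$$

The lower bound follows from (C1) and (C2).

*Proof of (ii):* Let $H$ be the largest step. We may assume $H\le D/(8n)$. Take the first iterate with $e\ge D/4$, so that at least $D/2$ remains. By (C2), facets of positive rate have timer at least $D/8$ there. By (C3), a facet of negative rate and timer $\tau$ satisfies $D/2\le2n(4\tau+H)$, so $\tau\ge D/(32n)$. The step from this iterate obeys

$$h\ge\frac1{n\|Xs\|}\ge\frac1{n\|Xr\|}\ge\frac{D}{32n^2\sqrt d}\ge\frac D{n^3}.\qquad∎$$

### A.3 Domino proof (Section 3.5)

Call a sojourn *long* if it lasts at least $100E^2$. There are at most $2^N$ sojourns. So the total time spent outside long sojourns, and the net depth that any facet gains there, are at most $2^NE^6\le T/Z$. We call quantities of this size *negligible*. Even after multiplication by $\Gamma^5$ they are below $\theta^5T$, and the slack in the constants below absorbs them.

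Proposition 2, (C2) and the initial depths give the following bounds at all times $t$:

$$w\le6nt/\eta_k\ \text{ (domino of level }k),\qquad w\le6nt/\theta\ \text{ (clock facet)},\qquad w\le6nt\ \text{ (roller wall)}. \tag{7}$$

Let $V$ be the total depth of the clock dominoes. Their dual estimates sum to exactly $1$ at every step. By (3), $V$ is nondecreasing and $V\ge t$.

**Proof of Theorem 3.** The *rest vertex* of the round has the clock at position $2m$ and all rollers at position $0$. Consider an initial segment of the round such that

$$P_k\ge100E\quad\text{for all }k \tag{8}$$

holds at the end of each of its sojourns except possibly the last. We derive all estimates for such a segment. They will show that (8) also holds at the end of its last sojourn, unless that sojourn is at the rest vertex or is the last of the run. Under (8), a domino of every level stays tight by (C1), so no side changes. By induction, the estimates then apply to the whole round.

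*Step 1: Levels that are not improving.* For $k\ne j$, (C2) gives $P_k\ge T/4-E$. In the first sojourn, the facets of negative rate are the clock wall and the dominoes of the improving levels. If another sojourn follows, one of them is released, so the first sojourn lasts at least $\theta T/20$. From then on, $P_j\ge\theta T/40-E$. So (8) holds for all levels that are not improving.

*Step 2: Phases.* Since $V\ge t$ and (8) holds, the clock and each roller keep a tight domino at every change of vertex. Each position therefore changes by at most one.

With the sides fixed, the value of a vertex is a constant plus $\sigma_1y_0+v+\sum_k\sigma_k\eta_kf(\xi_k)$. Up to an error of $4\theta^{3/2}$, this depends only on the clock position, and it decreases by at least $\theta/(2m)$ per position. So the clock never moves back. Call *phase $p$* the sojourns with the clock at position $p$. The drive is constant in each phase.

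We claim that after a long sojourn at position $q$, a roller never moves behind $q$ in the same phase. Say $F<0$. Consider the first later move from $q$ to $q-1$, which releases facet $q+1$, and the run of consecutive sojourns at $q$ just before it. There are two cases.

- The run contains the long sojourn. Then facet $q+1$ reaches depth $50E$ in it, by (C2).
- The run was entered from $q+1$. Then facet $q+1$ had depth at least $P_k-3E\ge97E$ at that change of vertex.

In both cases, the facet afterwards loses depth only in transit, and at most $E$ in total. This contradicts (C1) and proves the claim.

Distinct sojourns have distinct vertices. So between two long sojourns of a phase, some roller advances and none retreats. Hence **a phase contains at most $J=nK+1$ long sojourns.**

For $p<2m$, let $\tau_p$ be the timer of clock facet $p$ at the start of phase $p$, and let $\Delta_p$ be the duration of the phase. Proposition 4(i), (C1) and (C2) give, up to negligible terms,

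$$\Delta_p\le J\Gamma\tau_p,\qquad\text{and}\qquad\Delta_p\ge\tau_p/2\ \text{ if phase }p+1\text{ is reached.} \tag{9}$$

*Step 3: The first $m$ phases are brief.* Let $V_p$ be the value of $V$ at the start of phase $p$. Then $T\le V_0\le9nT$ and $\tau_0\le8n\theta T$. For $1\le p<m$, domino $p$ carries all but $3E$ of $V_p$, so $\theta V_p/3\le\tau_p\le\theta V_p$. By (9), $\Delta_p\le9nJ\Gamma\theta V_p$ for all $p<m$. Up to negligible terms, $V$ gains at most $4n/\theta$ per unit of time. Hence

$$\Delta_p\le\Gamma^2\theta V_p,\qquad V_{p+1}\le\Gamma^2V_p. \tag{10}$$

As $\theta=\Gamma^{-10m}$, these phases together last at most $T/100$. During them, an improving level loses at most $T/20$ in total and keeps $P_k\ge T/5$.

*Step 4: The surplus compounds.* We claim that if phase $m$ is reached, then at its start

$$P_k\ge\kappa T/(2\eta_k)\quad\text{for every improving level }k. \tag{11}$$

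Fix $1\le p<m$. By (9), the longest sojourn of phase $p$ lasts at least $\theta V_p/(7J)$, and in particular it is long. By Proposition 4(i), every facet of negative rate starts it with timer at least $\theta V_p/\Gamma^2$. Consider the position of roller $k$ in this sojourn.

Suppose that it is at an inner position. Its rear domino then has depth at least

$$\frac{\theta V_p}{\Gamma^2}\cdot\frac{\kappa R^p}{2\theta\eta_k}\ge\frac{\kappa T}{\eta_k},$$

and (11) follows from Step 3.

Suppose that it is at its rear wall. This wall then has depth at least $\kappa R^pV_p/(2\Gamma^2)$. But it has had positive rate only in earlier phases. By priming, (C2) and (10), its depth is at most a negligible term plus

$$8n\kappa T+\sum_{p'<p}4n\cdot\frac{4\kappa R^{p'}}{\theta}\cdot\Gamma^2\theta V_p\le40n\Gamma^2\kappa R^{p-1}V_p.$$

This is a contradiction, since $R=\Gamma^5$.

The remaining case is that, for every $1\le p<m$, the roller is at its front wall in the longest sojourn of phase $p$. By Step 2, it stays there until the phase ends. The drive alternates in sign, so the roller crosses its whole track in each of the phases $2,\dots,m-1$.

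Fix one of these phases, say with $F<0$; the other sign is symmetric. At most $J/(2n+1)\le K/2$ positions host more than $2n$ long sojourns. So at least $K/3$ inner positions $q$ host at most $2n$.

For such a position $q$, let $P^*$ be the value of $P_k$ just before the first move from $q$ to $q+1$. By (C1), domino $q+1$ then has depth at least $P^*-3E$. It had depth at most $E$ at the end of the previous phase, and since then it has been tight only at position $q$, with a fixed rate $r>0$. By (C2), one of the long sojourns at $q$ before this move lasts at least $P^*/(8n^2r)$. By Proposition 4(ii), it contains a step with

$$hs_{q+1}\ge P^*/(16n^5).$$

At this step $P_k\le2P^*$, by Step 3. The surplus of domino $q+1$ in (3) is therefore at least

$$\frac{(hs_{q+1})^2}{P_k}\ge\frac{P_k}{(32n^5)^2}\ge n^{-11}P_k.$$

We have found at least $(m-2)K/3$ distinct steps with such a surplus. All other surpluses are nonnegative. The losses due to the terms $hs_i$ in sojourns and to transit total at most $T/20$, while $P_k\ge T/5$. So they lower $\ln P_k$ by at most $1/4$ in all. At the start of phase $m$,

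$$P_k\ge\frac T5\,e^{-1/4}\,(1+n^{-11})^{(m-2)K/3}\ge2^{n^{36}/4}\,T.$$

On the other hand, $\log_2Z=40m^2n^2+2Jn^2\le43n^{34}$, so $\log_2(1/\eta_k)\le172n^{35}$. This proves (11).

*Step 5: The clock and the rollers come to rest.* For $m\le p<2m$, Proposition 2(i) and (7) give $\tau_p\le6nt/\theta^2$. By (9), each of these phases multiplies the time by at most $\theta^{-3}$. So phase $2m$ starts at a time $t'\le2\theta^{-3m}T$.

In phase $2m$ we have $F=\kappa$. Away from the rest vertex, some roller $k$ has a rear facet of negative rate. We bound its timer with (7) and (C2), omitting negligible terms.

- If it is a domino, its rate has magnitude at least $\kappa/(2\eta_k)$ and its depth is at most $(6nt'+4n\kappa t)/\eta_k$.
- If it is a wall, its rate has magnitude at least $\kappa/2$ and its depth is at most $6nt'$.

Either way, the timer is at most $13n(t+t'/\kappa)$. By Proposition 4(i), each of the at most $J$ long sojourns before the rest vertex multiplies $t+t'/\kappa$ by at most $\Gamma^2$. Consequently, everything before the rest sojourn happens by time $3\Gamma^{2J}t'/\kappa\le ZT$.

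From the start of phase $m$ until then, (11) and (C2) give

$$P_k\ge\frac{\kappa T}{2\eta_k}-2ZT-E\ge\frac{T}{Z\eta_k} \tag{12}$$

for every improving level. With Steps 1 and 3, this completes the induction on (8).

*Step 6: The lowest improving level is released.* At the rest vertex, the only facets of negative rate are the dominoes of the improving levels, with rate $-1$. By (7), the domino of level $j'$ starts this sojourn with timer at most $6nZT/\eta_{j'}$. By Proposition 4(i), the sojourn ends at a time $T'\le Z^2T/\eta_{j'}$. For an improving level $k>j'$, (12) and $\eta_k\le Z^{-4}\eta_{j'}$ give

$$P_k\ge ZT'-2T'\ge T'$$

throughout the sojourn. This proves (i).

Suppose that another sojourn follows. The released facet of negative rate must be the domino of level $j'$. By (12) and Proposition 4(i), the rest sojourn lasts at least $Z^3T/3$. It therefore starts before $ZT\le3T'/Z^2$ and lasts at least $T'/2$.

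By (C2), each facet of rate $r>0$ gains between $rT'/4$ and $2nrT'$ during this sojourn. By (7), the clock facets and the roller walls entered it with depth at most $6nZT/\theta\le\kappa T'$. The rates are in $[\kappa/2,2\kappa]$ for the roller walls, $\theta$ for the clock wall, and $1$ for the clock domino and the levels that are not improving. All the depth conditions of priming thus hold at time $T'$.

These $d-1$ facets stay tight by (C1). So the next vertex differs from the rest vertex only in the side of level $j'$. There $\sigma_{j'}=+1$, and $\sigma_1$ has changed sign, so the clock wall has negative rate. This proves (ii). ∎

### A.4 Iteration complexity proofs (Section 3.1)

**Proof of Theorem 1.** The program has $N=2nK+2n+2m+2=\mathcal O(n^{32})$ constraints. Its data and $t_0$ have polynomial bit size, and the starting point solves a linear system in them. Item (i) follows from Proposition 2.

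For (ii), the run is primed at $t_0$, and the improving levels of the first round are $1,\dots,n-1$. Read the improving levels as the nonzero digits of a binary number. By Theorem 3, each new round decreases this number by one. So in each of the first $2^{n-2}-1$ rounds, level $n-1$ is on its upper side and is improving, but is not the lowest improving level.

Each round contains at least one step, so the first $2^{n-3}$ steps do not go beyond these rounds. By Theorem 3(i) and Proposition 3(ii), $P_{n-1}\ge t_0/5-E\ge K$ at the last iterate. Some upper domino of level $n-1$ then has slack at most $1$, so $y_{n-1}\ge3\cdot4^{n-2}-2$. Since $y_n\le4^n-y_{n-1}$ and $v\ge-1$, the value is at least $-4^n+3\cdot4^{n-2}-3$.

The point with $y_n=4^n$ and all other variables zero is feasible, so the optimal value lies in $[-4^n-1,-4^n]$. The final gap is thus at least $3\cdot4^{n-2}-3$, while the initial gap is at most $8\cdot4^{n-2}+2$. Their ratio is at least $1/3$. ∎

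**Proof of Corollary 2.** For fixed $\rho<1$, all three updates are $1/n$-admissible when $n$ is large.

For $U_2$ with $\rho=1$, write every constraint twice. This halves each dual estimate and divides $\|Xs\|$ by $\sqrt2$. The iterates are then those of $U_2$ with $\rho=1/\sqrt2$ on the original program.

Finally, take the slacks as variables. This gives a program in standard form, of polynomial size. Update (1) is steepest descent in the norm $\|X^{-1}\cdot\|$ on the affine space of slack vectors, which is the affine scaling update for that program. Dividing each variable by its initial value leaves the iteration unchanged and makes the starting point the all-ones vector. ∎
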